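# Efficient Estimators for Generalized Additive Models Beyond the Square-Root Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalai (2005) proved that generalized additive models with an unknown monotone Lipschitz link can be learned in polynomial time, under any distribution, with excess squared error about $n^{-1/7}$. Later work on calibration implies the rate $n^{-1/2}$. We give a polynomial-time estimator with rate $n^{-1/2-1/(2d+9)}$, up to logarithmic factors, where $d$ is the number of regressors. It needs no additional assumptions, and its bound remains nearly linear in $d$.

We also show that the gain over $1/2$ is asymptotically the largest possible. For components of bounded variation, the hypergraph planted clique conjecture rules out every exponent above $1/2+1/(2d+2)$. Under that conjecture, the best exponent achievable in polynomial time is therefore $\frac12+\frac1{2d}+O(d^{-2})$.

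## 1 Introduction

Let $(X,Y)\in[0,1]^d\times[0,1]$ be random variables. They follow a Generalized Additive Model (GAM; Hastie and Tibshirani, 1990) if

$$f(x)\triangleq\mathbf E[Y\mid X=x]=u\big(v_1(x_1)+\dots+v_d(x_d)\big),\tag{1}$$

where the link $u:\mathbb R\to[0,1]$ is nondecreasing. The link, the components $v_i$, and the distribution of $X$ are all unknown. From $n$ independent examples we wish to build a predictor $h$ with small *true error*,

$$\xi(h)\triangleq\mathbf E[(h(X)-f(X))^2]=\mathbf E[(h(X)-Y)^2]-\mathbf E[(f(X)-Y)^2].$$

When $|u'|\le\alpha$ and $|v_i'|\le\beta$, the regression graph algorithm of Kalai (2005) achieves $\xi(h)\le 3(1+\alpha\beta d)\ln(5nd/\delta)/n^{1/7}$ with probability $1-\delta$. Under the same assumptions we prove the following.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose (1) holds with $u$ and the $v_i$ differentiable, $|u'|\le\alpha$, and $|v_i'|\le\beta$. Given $\delta\in(0,1)$ and $n$ i.i.d. examples, the randomized algorithm of Section 3 outputs $h:[0,1]^d\to[0,1]$ such that, with probability at least $1-\delta$,*

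$$\xi(h)\le\frac{C(1+\alpha\beta d)\ln^7(2nd/\delta)}{n^{\frac12+\frac1{2d+9}}}.$$

*The algorithm is not given $\alpha$ or $\beta$. Training, and each evaluation of $h$, take time polynomial in $n$, $d$, and $\ln(1/\delta)$.*

Section 4 proves this for Lipschitz links and components of bounded variation, the full class treated by Kalai. For every fixed $d$ the rate is polynomially faster than $n^{-1/2}$, and for growing $d$ it is no slower, up to logarithms. The degree of the runtime does not depend on $d$. The algorithm does take longer than Kalai's, and its output is not a regression graph. Like a nearest-neighbor rule, $h$ stores the training data and computes with it at each query.

### 1.1 Splitting and merging to reduce noise

Call $z=\sum_iv_i(x_i)$ the *index*, and scale it to lie in $[0,1]$. Efficient algorithms learn by correlating the labels with candidate indices. These correlations carry noise of order $n^{-1/2}$, which is the source of the square-root rate. Suppose, however, that the data are divided into groups within which $z$ varies by about $1/m$. Correlating within groups then lowers the noise to about $(mn)^{-1/2}$.

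Cutting every coordinate into $m$ blocks gives such groups, but there are $m^d$ of them, and it is too costly to fit a link in each. We therefore first sort the data into narrow bins using a pilot estimate. Bins with few points can be merged into at most $m+1$ groups in which $z$ varies little. A bin with many points may instead lie on a long flat stretch of the link, where $z$ varies a great deal.

For these bins we prove a dichotomy. Either $f$ is extremely close to a constant in absolute error, or $z$ varies little after all. We use the $m^d$ cells only to test which case holds, and testing needs just $m^{O(1)}$ points per cell. This allows $m\approx n^{2/(2d+9)}$.

### 1.2 Related work

Kalai and Sastry (2009) introduced the Isotron for a linear index with unknown monotone link. Kakade et al. (2011) obtained squared error of order $n^{-1/3}$, or $n^{-1/4}$ without dependence on dimension, and $n^{-1/2}$ for a known link. Hu et al. (2024) gave $n^{-1/2}$ guarantees for bi-Lipschitz links.

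Gollakota et al. (2023) showed that these models are learned by any predictor that is calibrated and whose residual is uncorrelated with the candidate indices. Okoroafor et al. (2025) achieve a sufficient form of these two conditions at rate $\tilde O(n^{-1/2})$, and Noarov and Roth (2026) do so with a deterministic predictor. Applied to axis-parallel splits, their results give $\xi(h)=\tilde O((1+\alpha\beta d)/\sqrt n)$. For $d\ge2$ this is the best earlier polynomial-time, distribution-free bound we know of. Our pilot is a version of their method, and we claim no novelty for it.

Faster rates are classical for $d=1$ (Mammen and van de Geer, 1997). For smooth models in any fixed dimension, Horowitz and Mammen (2007) attain the one-dimensional rate, but their estimator solves a nonconvex problem.

We borrow several tools. The inequality between variance and covariance is Kalai's Lemma 2, and comparison through the inverse link comes from the Isotron. We use Hedge (Freund and Schapire, 1997) with randomly sampled labels (Cesa-Bianchi et al., 2005), and randomization between adjacent forecasts (Foster, 1999). Our pruning step adapts outlier removal (Blum et al., 1998; Dunagan and Vempala, 2004). Our test uses a chi-square statistic (Ingster and Suslina, 2003). The passage from a fixed sample to new points is a leave-one-out argument (Haussler et al., 1994).

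## 2 GAMs and the cost of dimension

Say that a GAM has *parameters* $(k,V)$ if $u$ is $k$-Lipschitz and the total variations of the $v_i$ sum to at most $V$. The models in Theorem 1 have parameters $(\alpha,\beta d)$.

One might hope for a fixed exponent above $1/2$ in all dimensions. A standard hardness assumption, stated in Appendix A, rules this out.

**Theorem 2.** *Fix $d\ge2$ and $\eta>0$, and assume the planted clique conjecture for $d$-uniform hypergraphs. No polynomial-time algorithm outputs a polynomial-time computable $h$ satisfying*

$$\xi(h)\le n^{-\frac12-\frac1{2d+2}-\eta}$$

*with probability $0.9$, for all large $n$ and all GAMs with parameters $(1,1)$. For the differentiable models of Theorem 1 with $\alpha=\beta=2$, the same holds with $d+2$ in place of $2d+2$.*

Under the conjecture, the optimal exponent for bounded variation thus lies between $\frac12+\frac1{2d+9}$ and $\frac12+\frac1{2d+2}$. For the differentiable class it is $\frac12+\Theta(1/d)$.

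## 3 The Estimator: Definitions and Learning

We first give an algorithm for $n$ fixed points. Point $j$ has a hidden label $Y_j\in[0,1]$. The labels are independent, and the mean of $Y_j$ is $f_j$, the value of $f$ at that point. The algorithm may *open* a point to see its label, and must predict $f_j$ at every point it never opens. It takes a parameter $L\ge1$. Put

$$\lambda=C_0\ln(2nd),\qquad\gamma=\frac1{2d+9},$$

where $C_0$ is a sufficiently large absolute constant.

The algorithm runs in rounds. At the start of a round, let $S$ be the set of points neither opened nor predicted, and let $s=|S|$. If $s=0$, it stops. Otherwise set

$$m=\lfloor(s/\lambda^4)^{2\gamma}\rfloor.$$

The round is *short* if $m<\lambda^3$ and *full* otherwise. In a full round we set $\Delta=m/\sqrt s$ and $a=m^{-3/2}$, and we have

$$s\ge\lambda^4m^{d+9/2}\ge\lambda^4m^5,\qquad d\le\log_2n,\qquad a\Delta s=\sqrt{s/m}.\tag{2}$$

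**Stumps and cells.** Order $S$ by each of the $d$ coordinates, breaking ties by index. A *stump* $\phi\in\{0,1\}^S$ is the indicator of an initial or final segment of one of these orders. Empty and full segments are allowed.

In a full round, cut each order into $m$ consecutive blocks of size at most $\lceil s/m\rceil$. Two points lie in the same *cell* if they share a block in all $d$ orders. A stump is *coarse* if its segment is a union of blocks. Every stump decomposes as

$$\phi=\phi^\circ+\phi',\qquad\|\phi'\|_1=\|\phi'\|_2^2\le s/m,\tag{3}$$

where $\phi^\circ$ is coarse and $\phi'$ indicates a proper subset of one block. Coarse stumps are constant on cells.

**Partitions.** The parts of a partition $\Pi$ are called *leaves*. For a vector $y$, write $\bar y_\ell$ for its mean on leaf $\ell$, and $\Pi y$ for the vector that replaces each entry by its leaf mean. Define

$$\operatorname{Cov}_\Pi(y,y')=\sum_{\ell\in\Pi}\sum_{j\in\ell}(y_j-\bar y_\ell)(y'_j-\bar y'_\ell),\qquad\operatorname{Var}_\Pi(y)=\operatorname{Cov}_\Pi(y,y).$$

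**Hedge.** Suppose experts $i\in\mathcal D$ receive gains $g_t(i)\in[-\sigma,\sigma]$. Hedge with scale $\sigma$ uses probability weights $w_t(i)\propto\exp(\sum_{t'<t}g_{t'}(i)/\sigma)$ and earns $\hat g_t=\sum_iw_t(i)g_t(i)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the usual potential argument gives, for every $i$,

$$\sum_tg_t(i)\le\sum_t\hat g_t+\sigma\ln|\mathcal D|+\frac1\sigma\sum_t\sum_{i'}w_t(i')g_t(i')^2.\tag{4}$$

We will always have $|\mathcal D|\le12dn^2$, so $\ln|\mathcal D|+1\le\lambda/4$.

Figures 1 and 2 give two subroutines, and Figure 3 gives one round. To *sample* point $j$ means to open it with probability $1/\lambda$, using a fresh coin. We write $\chi_j\in\{0,1\}$ for the outcome of that coin.

---

Let $\mathcal Q=\{0,1/n,\dots,1\}$. Run Hedge with scale $\sqrt s$ on all pairs $(\phi,\theta)$, where $\phi$ is a stump and $\theta\in\mathcal Q\cup\{2\}$. For each $j\in S$ in turn:

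1. Using the current weights, let $F(q)=\sum_{\phi,\theta}w(\phi,\theta)(\phi_j-\mathbf I[q\ge\theta])$.
2. If $F(0)\le0$, set $p_j=0$. Otherwise, if $F(1)\ge0$, set $p_j=1$. Otherwise find $q\in\mathcal Q$ with $F(q)>0\ge F(q+1/n)$, and draw $p_j\in\{q,q+1/n\}$ so that $F(p_j)$ has mean zero.
3. Sample $j$. Expert $(\phi,\theta)$ gains $\chi_j(Y_j-p_j)(\phi_j-\mathbf I[p_j\ge\theta])$.

**Figure 1:** The subroutine Pilot.

---

*Input:* a set $A\subseteq S$ of unopened points divided into groups, a dictionary $\mathcal D\subset\mathbb R^A$ of vectors of Euclidean norm at most $\sigma$, and a width $b$.

Run Hedge on $\mathcal D$ with scale $\sigma$. The *pool* is initially $A$. For $t=1,\dots,T$, where $T=\lceil s/\lambda\rceil$:

1. Let $\hat z^t=\sum_{\phi\in\mathcal D}w_t(\phi)\phi$. Let $\Pi_t$ partition the pool by group and by the value of $\lfloor\hat z^t_j/b\rfloor$.
2. Draw $j$ uniformly from $S$. If $j$ is not in the pool, all gains are zero. Otherwise open $j$, give each $\phi$ the gain $Y_j(\phi-\Pi_t\phi)_j$, and remove $j$ from the pool.

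The caller may remove further points from the pool after any step. Finally, draw $t$ uniformly from $\{1,\dots,T\}$. Return $\hat z=\hat z^t$ and the restriction $\Pi$ of $\Pi_t$ to the final pool.

**Figure 2:** The subroutine Split.

---

1. **Bin.** Run Pilot, and let $S'$ be the set of points left unopened. In a short round, predict $p_j$ for all $j\in S'$ and stop. Otherwise, for integers $r$, define
$$q_r=r\Delta,\qquad B_r=\{j\in S':q_r\le p_j<q_{r+1}\},\qquad N_r=|B_{r-1}|+|B_r|+|B_{r+1}|.$$
A nonempty bin $B_r$ is *heavy* if $|B_r|\ge s/m$, and *light* otherwise.

2. **Split.** Run Split on the heavy bins. The groups are the intersections of a heavy bin with a cell. The dictionary consists of the vectors $\phi'$ from (3), restricted to these bins, with $\sigma=\sqrt{s/m}$ and $b=a$. For each heavy $B_r$, keep the running total of $\hat g_t$ over steps that open a point of $B_r$. If this total exceeds $9a\Delta N_r$, *mark* $B_r$ and remove its points from the pool.

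3. **Test.** For each unmarked heavy $B_r$, sample all points in its leaves. Put
$$W_j=\lambda\chi_j(Y_j-q_r),\qquad U_\ell=|\ell|\bar W_\ell^2-\frac1{|\ell|}\sum_{j\in\ell}W_j^2.$$
A leaf is *large* if $|\ell|\ge\lambda^3/a^2$. A large leaf is *quiet* if $|\bar W_\ell|\le2a$, and *loud* otherwise. Mark $B_r$ if its loud leaves hold more than $8\Delta N_r/a$ points, or if the sum of $U_\ell$ over its quiet leaves exceeds $55a\Delta N_r$. If $B_r$ remains unmarked, predict $q_r$ at the unopened points of its quiet leaves.

4. **Merge.** Merge the light bins in increasing order of $r$, closing a group as soon as it has at least $s/m$ points. Any remainder forms one more group, and each marked bin forms its own group. There are at most $m+1$ groups. Let $A$ be the set of their unopened points.

5. **Prune.** Let $M$ have rows indexed by $A$, and as columns the coarse stumps and the group indicators $\mathbf 1_g$. Let $P=M(I+M^\top M)^{-1}M^\top$. While some $P_{jj}>10\lambda^2m/s$, delete $j$ from $A$ and recompute $M$ and $P$.

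6. **Split again.** Run Split on $A$ with the groups of step 4, with $\sigma=80\lambda^3\sqrt{s/m}$ and $b=\sqrt{\sigma/(Ls)}$. The dictionary consists of
$$3(I-P)\phi,\qquad\pm24\lambda^2(s/m)P_{\cdot j},\qquad-3(m+1)(I-P)\mathbf 1_g,$$
over all stumps $\phi$ restricted to $A$, all columns $P_{\cdot j}$ of $P$, and all groups $g$. Call a returned leaf *central* if it contains a point with $|\hat z_j|\le4\sigma/\sqrt s$. In each central leaf $\ell$, sample all points, and predict $\min\{1,\frac\lambda{|\ell|}\sum_{j\in\ell}\chi_jY_j\}$ at those left unopened.

**Figure 3:** One round of the algorithm.

---

**Predicting at new points.** A *basic hypothesis* stores $n-1$ labeled examples, a value of $L$, and $\lceil\log_2(2n)\rceil$ independent seeds. Each seed specifies a uniformly random position in $\{1,\dots,n\}$ and the coins for one run of the algorithm above. On query $x$, the hypothesis tries the seeds in order. It inserts $x$ among the examples at the specified position and runs the algorithm, abandoning the run if it tries to open $x$. It returns the prediction at $x$ from the first run not abandoned, or $1/2$ if there is none.

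The final learner is given $n$ examples and sets $K=\lceil\log_2(2/\delta)\rceil$. It takes $K$ disjoint sets of $\lfloor n/(2K)\rfloor$ examples. From each set it builds a basic hypothesis for every power of two $L\in[1,2n]$. It outputs the hypothesis with the least squared error on the remaining examples.

**Runtime:** We count arithmetic operations, elementary functions, and random draws at unit cost. Pilot takes $O(dns^2)$ time and Split takes $O(ds^3)$. By (2), $M$ has at most $(2d+1)(m+1)\le\lambda m\le\sqrt s$ columns, so pruning takes $O(s^3)$ time. Building the last dictionary takes $O(ds^3)$. Lemma 7 shows that $s$ at least halves in each round. One run therefore costs $O(dn^3)$, and one evaluation costs $O(dn^3\log n)$. Training makes $O(Kn\log n)$ evaluations.

## 4 GAM Analysis

Theorem 1 is the case $k=\alpha$, $V=\beta d$ of the following.

**Theorem 3.** *For every GAM with parameters $(k,V)$ and every $\delta\in(0,1)$, the learner of Section 3 outputs $h$ such that, with probability at least $1-\delta$,*

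$$\xi(h)\le\frac{C(1+kV)\ln^7(2nd/\delta)}{n^{\frac12+\frac1{2d+9}}},$$

*where $C$ is an absolute constant.*

Until the last part of Section 4.5, we analyze one round on fixed points, conditional on the earlier rounds, and we assume $L\ge3(1+kV)$. All decisions depend only on the points, the coins, and the opened labels. Hence at any time the unopened labels are conditionally independent with means $f_j$. We write $\mathbf E_t$ for expectation given everything before step $t$.

We use the Azuma–Hoeffding inequality and the following case of the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If the $\omega_j$ are independent, have mean zero, and satisfy $|\omega_j|\le B$, and if $H$ has zero diagonal, then for $t\ge1$,

$$\mathbf P\big[|\omega^\top H\omega|>tB^2\|H\|_F\big]\le2e^{-ct}.\tag{5}$$

Here and below, $c>0$ denotes an absolute constant independent of $C_0$. Each concentration bound we apply fails with probability at most $2e^{-c\lambda}$, and a round uses $O(dn^2)$ of them. For large $C_0$, they all hold except with probability $n^{-2}$. This is what "with high probability" means below.

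**Lemma 1.** *There are a convex combination $z\in[0,1]^S$ of stumps and a nondecreasing $L$-Lipschitz function $\bar u$ from $[0,1]$ onto $[0,1]$ such that $f_j=\bar u(z_j)$ for all $j\in S$.*

*Proof.* We may assume $V>0$. Telescope the values of $v_i$ along the $i$th order. A positive increment contributes a positive multiple of the indicator of a final segment. Up to an additive constant, a negative increment contributes a positive multiple of the indicator of an initial segment. The coefficients sum to at most $V$ over all $i$. Padding with the zero stump, we can write $\sum_iv_i=v_0+Vy$ on $S$, where $v_0$ is a constant and $y$ is a convex combination of stumps.

Put $z=(1+y)/3$, which is again such a combination. Define $\bar u(t)=u(v_0+V(3t-1))$ on $[1/3,2/3]$, and extend linearly to $\bar u(0)=0$ and $\bar u(1)=1$. The Lipschitz constant is at most $\max\{3,3kV\}\le L$. □

Let $\psi(q)=\min\{t:\bar u(t)=q\}$ for $q\in[0,1]$, and put $\psi(q)=0$ for $q<0$ and $\psi(q)=1$ for $q>1$. Then $\psi$ is nondecreasing, and for all real $q$,

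$$f_j\ge q\ \Rightarrow\ z_j\ge\psi(q),\qquad f_j<q\ \Rightarrow\ z_j\le\psi(q).\tag{6}$$

Monotonicity and the Lipschitz condition give $(\bar u(t)-\bar u(t'))^2\le L(\bar u(t)-\bar u(t'))(t-t')$. Taking $t'=\psi(q)$ with $q\in[0,1]$, or summing over pairs within each leaf, we obtain

$$(f_j-q)^2\le L(f_j-q)(z_j-\psi(q)),\qquad\operatorname{Var}_\Pi(f)\le L\operatorname{Cov}_\Pi(f,z).\tag{7}$$

### 4.1 What the pilot reveals about the index

**Lemma 2.** *With high probability, every nondecreasing $\varphi:[0,1]\to[0,1]$ satisfies*

$$\sum_{j\in S'}(f_j-p_j)(z_j-\varphi(p_j))\le\lambda^2\sqrt s.\tag{8}$$

*Proof.* At point $j$, Hedge earns $\hat g_j=\chi_j(Y_j-p_j)F(p_j)\in[-1,1]$. In the first two cases of Figure 1 this is nonpositive. In the third case $F(p_j)$ has mean zero, so the conditional mean of $\hat g_j$ is $\lambda^{-1}\mathbf E[(q-p_j)F(p_j)]\le1/n$. Thus $\sum_j\hat g_j\le1+\sqrt{\lambda s}$ with high probability. By (4), each expert then has total gain at most

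$$1+\sqrt{\lambda s}+\lambda\sqrt s/4\le\lambda\sqrt s/2.$$

For a fixed expert, the variables

$$\big[(1-\chi_j)(f_j-p_j)-(\lambda-1)\chi_j(Y_j-p_j)\big]\big(\phi_j-\mathbf I[p_j\ge\theta]\big)$$

are martingale differences bounded by $\lambda$. With high probability their sum is at most $\lambda^{3/2}\sqrt s$ for every expert. Hence

$$\sum_{j\in S'}(f_j-p_j)(\phi_j-\mathbf I[p_j\ge\theta])\le\lambda^2\sqrt s/2+\lambda^{3/2}\sqrt s\le\lambda^2\sqrt s.$$

On $\mathcal Q$, the function $\varphi$ is a convex combination of the thresholds $\mathbf I[\,\cdot\ge\theta]$. Averaging over this combination and over the one defining $z$ gives (8). □

Taking $\varphi=\psi$ and using (7), a short round has total squared error at most $L\lambda^2\sqrt s$ with high probability. In Lemmas 3–6 the round is full.

Call a heavy bin *rough* if

$$\sum_{j\in B_r}|f_j-q_r|\ge8\Delta N_r.$$

The next lemma is the dichotomy described in the introduction.

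**Lemma 3.** *Suppose (8) holds and every marked bin is rough. Then there is a vector $y\in[0,1]^A$, constant on each group of step 4, with $\sum_{j\in A}|z_j-y_j|\le8\lambda^2s/m$.*

*Proof.* Define the intervals $J_r=[q_{r-1},q_{r+2})$ and $Z_r=[\psi(q_{r-1}),\psi(q_{r+2})]$. Let $G_r$ be the length of $Z_r$. By telescoping, $\sum_rG_r\le3$.

We first show that the indices in $B_r$ lie near $Z_r$. If $j\in B_r$ and $z_j\notin Z_r$, then $f_j\notin J_r$ by (6), so $|f_j-p_j|\ge\Delta$. Also $\psi(p_j)\in Z_r$. With $\varphi=\psi$, every term of (8) is nonnegative, so

$$\sum_r\sum_{j\in B_r}\operatorname{dist}(z_j,Z_r)\le\lambda^2\sqrt s/\Delta=\lambda^2s/m.\tag{9}$$

Next we bound the lengths for rough bins. Consider the rough bins whose indices $r$ lie in one residue class modulo 3. Their intervals $J_r$ are disjoint. On each such $J_r$, let $\varphi$ equal the midpoint of $Z_r$, and elsewhere let $\varphi=\psi$. This function is nondecreasing. Suppose $p_j$ lies in one of these $J_r$.

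- If $f_j\notin J_r$, then by (6) the $j$th term of (8) is at least $|f_j-p_j|G_r/2$.
- If $f_j\in J_r$, then $|f_j-p_j|\le3\Delta$ and $z_j\in Z_r$, so the term is at least $-3\Delta G_r/2$.

In both cases the term is at least $(|f_j-p_j|-6\Delta)G_r/2$. Exactly $N_r$ points of $S'$ have $p_j\in J_r$, and roughness gives $\sum_{j\in B_r}|f_j-p_j|\ge7\Delta N_r$. These points therefore contribute at least $\Delta N_rG_r/2$. All remaining terms of (8) are nonnegative. Summing over the three residue classes,

$$\sum_{r\text{ rough}}N_rG_r\le6\lambda^2s/m.\tag{10}$$

Assign to each group the smallest interval containing the $Z_r$ of its bins, and let $y$ take a value in that interval. A group of light bins with extreme indices $r_1\le r_2$ has fewer than $2s/m$ points, and its interval has length at most $\sum_{r=r_1}^{r_2}G_r$. These index ranges are disjoint. So the sum of size times interval length is at most $6s/m$ over the light groups, and at most $6\lambda^2s/m$ over the marked bins by (10). Adding (9) proves the lemma. □

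### 4.2 Reducing variance by splits

**Lemma 4.** *Suppose that, at a call to Split, there is $\zeta$ in the convex hull of $\mathcal D$ such that $z-\zeta$ is constant on each group. Conditional on everything before the call, the returned partition satisfies both*

$$\mathbf E\operatorname{Var}_\Pi(f)\le L\Big(\lambda^2\sigma+\frac sT\,\mathbf E\sum_t\hat g_t\Big)\qquad\text{and}\qquad\mathbf E\operatorname{Var}_\Pi(f)\le2L\lambda^2\sigma+L^2sb^2.$$

*Proof.* Let $R=\frac1T\mathbf E\sum_t\operatorname{Var}_{\Pi_t}(f)$. Removing points cannot increase a within-leaf sum of squares, so $\mathbf E\operatorname{Var}_\Pi(f)\le R$.

Centering within leaves is an orthogonal projection. Hence

$$|g_t(\phi)|\le\sigma,\qquad\mathbf E_t[g_t(\phi)^2]\le\sigma^2/s,\qquad\mathbf E_t[g_t(\phi)]=\operatorname{Cov}_{\Pi_t}(f,\phi)/s.$$

Each leaf lies within a group, so $\operatorname{Cov}_{\Pi_t}(f,\zeta)=\operatorname{Cov}_{\Pi_t}(f,z)$. Average (4) using the coefficients of $\zeta$, and take expectations. Since $T\le s$,

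$$\frac1s\,\mathbf E\sum_t\operatorname{Cov}_{\Pi_t}(f,z)\le\mathbf E\sum_t\hat g_t+\lambda\sigma.$$

By (7) and $s/T\le\lambda$, this gives the first bound in the form

$$\frac RL\le\lambda^2\sigma+\frac sT\,\mathbf E\sum_t\hat g_t.\tag{11}$$

Within a leaf of $\Pi_t$, the entries of $\hat z^t$ differ by at most $b$. Therefore

$$s\,\mathbf E_t[\hat g_t]=\operatorname{Cov}_{\Pi_t}(f,\hat z^t)\le\frac{\operatorname{Var}_{\Pi_t}(f)}{2L}+\frac{Lsb^2}2.$$

Substituting into (11) gives $R/(2L)\le\lambda^2\sigma+Lsb^2/2$, which is the second bound. □

In step 2 the hypothesis of Lemma 4 holds by (3). Every heavy bin satisfies

$$\Delta N_r\ge\frac{m|B_r|}{\sqrt s}\ge\sqrt{m|B_r|}\ge\lambda^{3/2}\sqrt{|B_r|}.\tag{12}$$

In that step $|\hat g_t|\le a$, so the running total of $B_r$ ends at most $9a\Delta N_r+a\le10a\Delta N_r$. Since $\sum_rN_r\le3s$, we always have $\sum_t\hat g_t\le30\sqrt{s/m}$. The partition returned in step 2 thus satisfies

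$$\mathbf E\operatorname{Var}_\Pi(f)=O\big(L\lambda^2\sqrt{s/m}\big).\tag{13}$$

### 4.3 Testing the heavy bins

**Lemma 5.** *With high probability, every marked bin is rough, and the predictions of step 3 have total squared error at most $2\operatorname{Var}_\Pi(f)+O(\sqrt{s/m})$, where $\Pi$ is the partition from step 2.*

*Proof.* Condition on step 1, fix a heavy bin $B_r$, and put $e_j=f_j-q_r$.

*Marks in step 2.* Let $\omega_t$ be the increment of this bin's running total, and let $v=a\sqrt{|B_r|}$. The vector $\hat z^t-\Pi_t\hat z^t$ sums to zero on each leaf and has entries bounded by $a$. Hence

$$\mathbf E_t[\omega_t]\le\frac as\sum_{j\in B_r}|e_j|,\qquad|\omega_t|\le v,\qquad\mathbf E_t[\omega_t^2]\le v^2/s.$$

By $e^x\le1+x+x^2$, the process

$$\exp\sum_{t'\le t}\Big(\frac{\omega_{t'}-\mathbf E_{t'}[\omega_{t'}]}v-\frac1s\Big)$$

is a nonnegative supermartingale. The probability that it ever exceeds $e^\lambda$ is at most $e^{-\lambda}$. Outside that event, the running total never exceeds $a\sum_{j\in B_r}|e_j|+(1+\lambda)v$. If $B_r$ is not rough, this is less than $9a\Delta N_r$ by (12), so step 2 does not mark it.

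*Accuracy of the test.* Now condition on step 2, and suppose $B_r$ is still unmarked. The $W_j$ are independent, have means $e_j$, and are bounded by $\lambda$. By Hoeffding's inequality, with high probability every large leaf has $|\bar W_\ell-\bar e_\ell|\le a/2$.

Let $\mathcal C$ be the set of large leaves in $B_r$ with $|\bar e_\ell|\le a$. This set does not depend on the $W_j$. Every leaf in $\mathcal C$ is quiet, and every quiet leaf has $|\bar e_\ell|\le3a$. For a quiet leaf outside $\mathcal C$, we have $\bar W_\ell/\bar e_\ell\in[1/2,3/2]$ and $\frac1{|\ell|}\sum_{j\in\ell}W_j^2\le\lambda^2\le|\ell|\bar e_\ell^2/8$. So for such a leaf,

$$\tfrac18|\ell|\bar e_\ell^2\le U_\ell\le\tfrac94|\ell|\bar e_\ell^2.\tag{14}$$

We treat the leaves of $\mathcal C$ together. Let $H_{jj'}=1/|\ell|$ when $j\ne j'$ lie in the same $\ell\in\mathcal C$, and let $H_{jj'}=0$ otherwise. Writing $W=e+\omega$,

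$$\sum_{\ell\in\mathcal C}U_\ell=W^\top HW=\sum_{\ell\in\mathcal C}\Big(|\ell|\bar e_\ell^2-\frac1{|\ell|}\sum_{j\in\ell}e_j^2\Big)+2\omega^\top He+\omega^\top H\omega.\tag{15}$$

Here $|\omega_j|\le2\lambda$, $|(He)_j|\le2a$, and $\|H\|_F^2\le|\mathcal C|\le a^2|B_r|/\lambda^3$. Apply Hoeffding's inequality to the linear term, and (5) with $t=\lambda/8$ to the quadratic term. With high probability each has absolute value at most $\frac12a\lambda^{3/2}\sqrt{|B_r|}$. By (12), together they contribute at most $a\Delta N_r$ in absolute value.

Summing over the quiet leaves of $B_r$, define

$$U=\sum_\ell U_\ell,\qquad D=\sum_\ell|\ell|\bar e_\ell^2,\qquad E=\sum_\ell\sum_{j\in\ell}e_j^2.$$

Large leaves have at least 16 points, so (14) and (15) give

$$\frac D8-\frac E{16}-a\Delta N_r\le U\le\frac94D+a\Delta N_r.\tag{16}$$

*Marks in step 3.* Suppose $B_r$ is not rough, so that $\sum_\ell|\ell||\bar e_\ell|<8\Delta N_r$ over all its leaves. Loud leaves have $|\bar e_\ell|>a$, so they hold fewer than $8\Delta N_r/a$ points. Also $D\le24a\Delta N_r$, so $U\le55a\Delta N_r$ by (16). Neither rule marks the bin.

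*Error.* Suppose $B_r$ remains unmarked, whether or not it is rough. Then $U\le55a\Delta N_r$, and (16) gives $D\le E/2+448a\Delta N_r$. Equivalently,

$$E\le2(E-D)+896a\Delta N_r.$$

The predictions in this bin have total squared error at most $E$, and $E-D$ is the contribution of its quiet leaves to $\operatorname{Var}_\Pi(f)$. Summing over bins and using (2) completes the proof. □

### 4.4 Learning on the merged groups

Lemma 3 says that $z$ varies little within the merged groups, although a single stump may vary a great deal. The dictionary of step 6 uses this fact to express $z$ through short vectors.

**Lemma 6.** *Condition on steps 1–3, and suppose the conclusion of Lemma 3 holds. Then the predictions of step 6 have expected total squared error $O(L\lambda^5\sqrt{s/m})$.*

*Proof.* Restrict all vectors to the pruned set $A$. With $y$ as in Lemma 3,

$$z-y=(I-P)z+P(z-y)-(I-P)y.$$

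Recall that $z$ is a convex combination of stumps and that $\|z-y\|_1\le8\lambda^2s/m$. Also, $y$ is a combination of at most $m+1$ group indicators with coefficients in $[0,1]$. Each of the three terms is therefore a nonnegative combination of the corresponding dictionary vectors, with total weight at most $1/3$. The dictionary contains zero, so $z-y$ lies in its convex hull.

We next check the norms. Since $0\preceq P\preceq I$, we have $\|P_{\cdot j}\|_2^2\le P_{jj}\le10\lambda^2m/s$. The matrix $(I-P)M=M(I+M^\top M)^{-1}$ has singular values of the form $t/(1+t^2)\le1/2$, so each of its columns has norm at most $1/2$. Using (3), the three types of dictionary vector have norms at most

$$3\big(\tfrac12+\sqrt{s/m}\big),\qquad24\sqrt{10}\,\lambda^3\sqrt{s/m},\qquad\tfrac32(m+1).$$

By (2), each is at most $\sigma=80\lambda^3\sqrt{s/m}$. Lemma 4 now gives $\mathbf E\operatorname{Var}_\Pi(f)\le2L\lambda^2\sigma+L\sigma$.

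Since $m^2\le\sqrt{s/m}\le\sigma$, the number of central leaves is at most

$$(m+1)\Big(\frac{8\sigma}{b\sqrt s}+2\Big)=(m+1)\big(8\sqrt{L\sigma}+2\big)\le20L\sigma.$$

In a central leaf, the estimate $\frac\lambda{|\ell|}\sum_{j\in\ell}\chi_jY_j$ has mean $\bar f_\ell$ and variance at most $\lambda/|\ell|$. Truncating at 1 only reduces its error. The expected total error is thus at most $\mathbf E\operatorname{Var}_\Pi(f)+20\lambda L\sigma=O(L\lambda^2\sigma)$. □

### 4.5 Proof of Theorem 3

**Lemma 7.** *Whatever the labels, each round passes at most $s/2$ points to the next. Over a whole run, any given point is opened with probability at most $1/2$.*

*Proof.* A short round passes on no points. A full round can pass on points of four kinds.

1. *Points in leaves from step 2 that are not large.* In that step $\hat z\ge0$ and $\|\hat z\|_1\le s/m$, so at most $s/10$ points have $\hat z_j\ge10/m$. There are at most $m^{d+1}$ groups, so the other points occupy at most $m^{d+1}(10\sqrt m+1)\le11m^{d+3/2}$ leaves. Those that are not large hold at most $11\lambda^3m^{d+9/2}\le11s/\lambda$ points.

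2. *Points in loud leaves of unmarked bins.* There are at most $24\Delta s/a=24m^{5/2}\sqrt s\le24s/\lambda^2$ of these.

3. *Pruned points.* Initially $\ln\det(I+M^\top M)\le\lambda m\ln(1+s)\le\lambda^2m$, by Hadamard's inequality. Deleting row $j$ multiplies the determinant by $1-P_{jj}\le\exp(-10\lambda^2m/s)$, and the determinant is always at least 1. So at most $s/10$ points are pruned.

4. *Points in leaves from step 6 that are not central.* Since $\|\hat z\|_2\le\sigma$, there are at most $s/16$ of these.

For large $C_0$ the total is at most $s/2$, so there are at most $1+\log_2n$ rounds. In a round, each of the three sampling passes opens a given point with probability at most $1/\lambda$. Each of the two calls to Split does so with probability at most $T/s\le2/\lambda$. Finally, $7(1+\log_2n)/\lambda\le1/2$. □

*Proof of Theorem 3.* The definition of $m$ gives $s^\gamma\le\sqrt{\lambda(m+1)}$. With high probability, a short round therefore has total squared error at most $L\lambda^2\sqrt s\le2L\lambda^4s^{1/2-\gamma}$. By (13) and Lemmas 2, 3, 5, and 6, a full round has expected total squared error

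$$O\big(L\lambda^5\sqrt{s/m}\big)=O\big(L\lambda^6s^{1/2-\gamma}\big).$$

In either case, failures of the concentration bounds add at most $1/n$ to the expectation. Since $s$ at least halves in each round, the predictions $\hat f_j$ of a whole run satisfy

$$\mathbf E\sum_{j\text{ never opened}}(\hat f_j-f_j)^2=O\big(L\lambda^6n^{1/2-\gamma}\big).\tag{17}$$

Now consider a basic hypothesis $h$ and a fresh example $(X,Y)$. For a single seed, let $\mathrm{err}$ be the squared difference between the prediction at $X$ and $f(X)$, or zero if the run is abandoned. After insertion, the $n$ examples are i.i.d. and independent of the position of $X$. So (17) gives $\mathbf E[\mathrm{err}]=O(L\lambda^6n^{-1/2-\gamma})$.

Given the examples, the runs are independent, and by Lemma 7 each is abandoned with probability at most $1/2$. Therefore

$$\mathbf E[\xi(h)]\le\sum_{i\ge0}2^{-i}\,\mathbf E[\mathrm{err}]+\frac1n=O\big(L\lambda^6n^{-1/2-\gamma}\big).\tag{18}$$

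It remains to analyze the final learner. If $3(1+kV)>n$, the theorem is trivial for large $C$. Otherwise the learner tries some $L$ between $3(1+kV)$ and $6(1+kV)$. For this $L$ it has $K$ independent basic hypotheses, each run on at least $n/(2K)$ points including the query. By (18) and Markov's inequality, with probability at least $1-2^{-K}\ge1-\delta/2$, one of them has true error

$$O\big((1+kV)\,K\ln^6(2nd)\,n^{-1/2-\gamma}\big).$$

For any candidate $h$, the variable $(h(X)-Y)^2-(f(X)-Y)^2$ lies in $[-1,1]$, has mean $\xi(h)$, and has second moment at most $4\xi(h)$. There are $O(K\ln(2n))$ candidates and at least $n/2$ remaining examples. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$ each empirical mean is within $\xi(h)/2+O(\ln(2n/\delta)/n)$ of $\xi(h)$. The selected hypothesis then has true error at most three times that of the best candidate, plus $O(\ln(2n/\delta)/n)$. □

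## 5 Conclusions

In every fixed dimension, GAMs with an unknown monotone Lipschitz link can be learned efficiently at a rate polynomially faster than $n^{-1/2}$, under any distribution. For components of bounded variation, and assuming hypergraph planted clique is hard, the best possible gain in the exponent is asymptotic to $1/(2d)$.

We have not determined the exact exponent for each $d$, since the denominators $2d+9$ and $2d+2$ differ. It is also open whether our rate can be achieved efficiently by an estimator that is itself a GAM or a small axis-parallel regression graph.

## A Planted cliques and the proof of Theorem 2

Fix $d\ge2$ and $\tau\in(0,1/4)$. In the *null* model, each $d$-subset of $\{1,\dots,N\}$ is an edge independently with probability $1/2$. In the *planted* model, we also choose a uniformly random set $\mathcal K$ of $\kappa=\lfloor N^{1/2-\tau}\rfloor$ vertices and add all edges inside it. The *hypergraph planted clique conjecture* (see Luo and Zhang, 2020) asserts that, for every such $\tau$, the two error probabilities of any randomized polynomial-time test sum to at least $1/2-o(1)$.

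Pananjady and Samworth (2020) used this conjecture for isotonic regression with unknown permutations. Our reduction uses the rejection-sampling technique of Hajek et al. (2015) and Brennan et al. (2018). Constants in this appendix may depend on $d$.

*The model.* Take $\mathcal K=\emptyset$ under the null. Let $X$ be a uniformly random $d$-subset, listed in increasing order and divided by $N$. Let $Y\in\{0,1\}$ have mean $1/2+a$ if the subset lies in $\mathcal K$, and mean $1/2$ otherwise. This is a GAM: take $v_i(j/N)=a\,\mathbf I[j\in\mathcal K]$, and let $u$ rise from $1/2$ to $1/2+a$ on the interval $[(d-1)a,da]$ and be constant on either side.

For the first claim of the theorem, take $a=1/(2d\kappa)$. Let each $v_i$ vanish off the grid and let $u$ rise linearly. The model then has parameters $(1,1)$. For the second claim, take $a=1/N$, and interpolate $u$ and the $v_i$ using rescaled copies of $3t^2-2t^3$. All derivatives are then at most $3/2$ in absolute value. In both cases $a=\Theta(N^{-\nu})$, with $\nu=1/2-\tau$ or $\nu=1$ respectively.

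*Generating examples.* Put $n=\lfloor N^{d-\tau}/a^2\rfloor$ and draw $n$ independent copies of $X$. Each subset appears $\Theta(N^{-\tau}/a^2)=\Omega(N^{1-3\tau})$ times in expectation. By a Chernoff bound, with probability $1-o(1)$ every multiplicity $r$ satisfies $a^2r=O(N^{-\tau})$.

For a subset that appears $r\ge1$ times, let $\mu_0$ and $\mu_1$ be the laws of $r$ independent bits with means $1/2$ and $1/2+a$. If the subset is an edge, draw its labels from $\mu_1$. Otherwise draw them from

$$\mu_*=\frac{(2\mu_0-\mu_1)_+}{1+\rho},\qquad\text{where}\quad\rho=\sum_y(\mu_1(y)-2\mu_0(y))_+.$$

To do this, propose $y\sim\mu_0$ and accept with probability $\big(1-\mu_1(y)/(2\mu_0(y))\big)_+$. Each attempt succeeds with probability at least $1/2$, so $N$ attempts suffice except with probability $2^{-N}$.

We have $\ln(\mu_1(y)/\mu_0(y))\le2a\sum_i(2y_i-1)$. Under $\mu_1$ the right side has mean $4a^2r=o(1)$. Hoeffding's inequality gives

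$$\rho\le\mu_1\{y:\mu_1(y)>2\mu_0(y)\}\le e^{-\Omega(N^\tau)}.$$

Given $\mathcal K$ and the points, different subsets receive independent labels. A subset inside $\mathcal K$ receives labels with law $\mu_1$. Any other subset receives labels with law $(\mu_1+\mu_*)/2$, which is within $\rho$ of $\mu_0$ in total variation. There are at most $N^d$ subsets, so the whole sample is within $o(1)$ in total variation of $n$ i.i.d. examples from the GAM.

*The test.* In the planted model,

$$\mathbf E[(f(X)-1/2)^2]=\varepsilon\triangleq a^2\binom\kappa d\Big/\binom Nd=\Theta\big(N^{-2\nu-d/2-d\tau}\big),$$

whereas $f\equiv1/2$ under the null. Run the supposed learner, and compute $\mathbf E[(h(X)-1/2)^2]$ by enumerating all $\binom Nd$ points. Answer "planted" if this value is at least $\varepsilon/4$. By the triangle inequality, the answer is correct whenever $\xi(h)<\varepsilon/4$.

Finally,

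$$\lim_{N\to\infty}\frac{\ln(1/\varepsilon)}{\ln n}=\frac{2\nu+d/2+d\tau}{2\nu+d-\tau}.$$

As $\tau\to0$, this tends to $\frac12+\frac1{2d+2}$ in the first case and to $\frac12+\frac1{d+2}$ in the second. For small enough $\tau$ and large $N$, a learner violating the theorem would therefore achieve $\xi(h)<\varepsilon/4$ with probability at least $0.9-o(1)$ under both models. The error probabilities of the test would sum to at most $0.2+o(1)$, contradicting the conjecture. □
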